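# Nonparametric Identification and Root-n Estimation of the Volume Under the ROC Surface When Nonignorable Verification Follows an Optimal Threshold Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume under the ROC surface (VUS) summarizes how well a test separates three ordered disease classes. When the disease status is missing nonignorably, existing estimators rest on parametric regressions, an instrument, or a known selection parameter. We replace these by an assumption on the decision to verify. The clinician has one unknown smooth operating curve and picks for each patient the threshold that maximizes the expected net benefit. The benefit is negative without disease, and positive and nondecreasing in severity otherwise. Suppose that the curve has monotone likelihood and hazard ratios, that the benefit weights are known, and that the disease risks vary in two directions. We prove that the risks at each covariate value are then an explicit function of the observed law near that value. The ROC surface and the VUS are thus identified without a parametric form, an instrument or large support. The same statement is false for two classes. Unknown weights are also identified, for almost every curve and for every ordered logistic curve. Under further rank, smoothness and boundary conditions on the covariates, we give a root-$n$ asymptotically normal VUS estimator and a consistent variance estimator.

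## 1 Introduction

The ROC surface describes the accuracy of a continuous test for three ordered disease classes. Its volume, the VUS, is the probability that the test correctly orders three subjects drawn one from each class (Scurfield 1996; Nakas and Yiannoutsos 2004).

Estimating the VUS requires the true disease status, which is often verified for only some patients. Corrections for the resulting bias are available when the status is missing at random (MAR); see To Duc et al. (2016). Clinicians, however, usually know more than is recorded, and they refer the patients whom they believe to be ill. The missingness is then nonignorable (NI).

Three approaches to NI verification are in use.

- Rotnitzky et al. (2006) treat the selection parameter as known.
- Liu and Zhou (2010), for two classes, and To Duc et al. (2019), for three, estimate it from linear logistic models for disease and verification. Hu et al. (2024) place the logistic disease model on the verified subjects.
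- Yu et al. (2018) and To et al. (2019) combine parametric models with an instrument.

As To et al. (2019) point out, identifiability in the three-class likelihood approach has been argued only for its specific regressions. It is natural to ask whether the VUS can be learned from such data without any regression model or instrument.

We show that it can, by taking literally the explanation of NI missingness in To Duc et al. (2019): verification is decided on the presumed disease status. We formalize this by the threshold approach to clinical decisions (Metz 1978; Pauker and Kassirer 1980), with one operating curve for all patients. Under order and rank conditions, the three observable verification cell probabilities lie on a surface swept out by straight lines, and the shape of this surface determines the missing probabilities (Theorem 1). The third class is essential (Proposition 1). The clinician's weights may be unknown if the curve is regular, as almost every curve is (Theorem 2). Under further design conditions, the VUS is estimable at the parametric rate (Theorem 4). With known weights, large support and a regularity condition, a variational formula also covers arbitrary private information and any number of classes (Theorem 3).

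Using optimal choice for identification is an idea from the Roy model (Heckman and Honoré 1990). The closest work in spirit is D'Haultfœuille and Maurel (2013), who use a differential identity to avoid exclusion restrictions for additively separable continuous outcomes. Abaluck et al. (2016) and Chan et al. (2022) fit threshold models of physicians' decisions for a binary disease, using functional forms and variation across physicians. Chen et al. (2023) use the decision maker as an instrument. Rambachan (2024) characterizes, given bounds on the missing outcomes, the decisions compatible with utility maximization. We know of no earlier result giving local nonparametric identification of a categorical outcome from a single decision rule.

Section 2 gives the model and the identifiability results, and Section 3 the estimator and its asymptotic behavior. Section 4 contains a worked example, and Section 5 concludes. Proofs are in the appendices.

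## 2 Model for NI verification

### 2.1 Background

Let $T$ be the continuous test, $A$ the covariates, and $X=(T,A^\top)^\top\in\mathbb R^d$, with $d\ge2$. Let $D=(D_1,D_2,D_3)^\top$ indicate the class, with class 1 non-diseased, and put $\theta_k=\Pr(D_k=1)$. The indicator $V$ equals 1 when $D$ is verified. We observe $n$ independent copies of $(X,V,VD)$. Write

$$\rho_k(x)=\Pr(D_k=1\mid X=x),\qquad \pi_k(x)=\Pr(V=1\mid D_k=1,X=x),\qquad p_k=\rho_k\pi_k .$$

The observed law amounts to the law of $X$ and the function $p=(p_1,p_2,p_3)^\top$. With $I_{i\ell r}=\mathrm I(T_i<T_\ell<T_r)$ for three distinct subjects, the VUS is

$$\mu=\frac{\mathbb E\{\rho_1(X_i)\rho_2(X_\ell)\rho_3(X_r)I_{i\ell r}\}}{\theta_1\theta_2\theta_3}.\tag{1}$$

Identifying $\rho$ identifies the law of $(X,D)$, and hence the ROC surface and $\mu$. Throughout, "smooth" means $C^\infty$.

### 2.2 Model settings

Suppose that the clinician sees $X$ and an unrecorded signal $S$ with $\Pr(S>c\mid D_k=1,X)=G_k(c)$. She verifies when $S$ exceeds a threshold of her choice. Verifying a class-$k$ patient has net benefit $u_k$. The model is

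$$\pi_k(x)=G_k\{c(x)\},\qquad c(x)=\arg\max_{c\in\mathcal C}\ \sum_{k}u_k\rho_k(x)G_k(c).\tag{2}$$

We assume that (2) holds on an open set $U$ with $\Pr(X\in U)=1$, and that $\rho$ is smooth and positive there. The set $\mathcal C$ is an open interval. The *operating curve* $G=(G_1,G_2,G_3)$ consists of unknown smooth functions from $\mathcal C$ to $(0,1)$, with $g_k=-G_k'>0$. We call $(\rho,G,u)$ a specification.

The weights satisfy $u_1<0<u_2\le u_3$. Their scale is irrelevant, so we write

$$u=(-1/\alpha,\ 1/\beta,\ 1),\qquad \alpha>0,\quad\beta\ge1 .$$

For example, verifying when the posterior probability of any disease exceeds $\tau_0$ corresponds to $\alpha=(1-\tau_0)/\tau_0$ and $\beta=1$.

Put $\omega_k=1/G_k$ and $h_k=g_k/G_k$, so that $\omega_k'=h_k\omega_k$. We use two order conditions.

- **(O1)** $G_2<G_3$, and the likelihood ratios $g_2/g_1$ and $g_3/g_2$ have positive derivatives.
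- **(O2)** The hazard ratios $h_2/h_1$ and $h_3/h_2$ have positive derivatives.

Condition (O2) is a strict form of the relative ageing order (Sengupta and Deshpande 1994). Both conditions hold for normal signals with a common variance and increasing means. They also hold for

$$G_k(c)=\frac{e^{\lambda_k-c}}{1+e^{\lambda_k-c}},\qquad \lambda_1<\lambda_2<\lambda_3=0.\tag{3}$$

The verification model of To Duc et al. (2019) is the first half of (2), with a logistic curve and a linear $c(x)$. Here the second half of (2) replaces the logistic curve, the linear threshold and the disease regression. Every component of $X$ may affect both $\rho$ and $\pi$.

The criterion in (2) has derivative $-g_1\sum_ku_k\rho_kg_k/g_1$. Under (O1), the sum has a positive derivative in $c$. Hence the maximizer is characterized by $\sum_ku_k\rho_kg_k=0$ and is a smooth function of $\rho$. At $c=c(x)$ we therefore have

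$$\sum_kp_k\,\omega_k(c)=1,\qquad \sum_ku_k\,p_k\,h_k(c)=0.\tag{4}$$

For each $c$, these equations define a straight line in the space of $p$.

### 2.3 Identifiability

Define the observable functions

$$a=p_2/p_1,\qquad b=p_3/p_1,\qquad N=1/p_1 .$$

We assume that the Jacobian matrix of $p$ has rank two. Appendix 1 shows that this is equivalent to $\rho$ having rank two and, under (O2), to $(a,b)$ having rank two. In the latter case $(a,b)$ can locally replace two coordinates of $x$, with the others held fixed. Subscripts $a$ and $b$ denote the resulting partial derivatives. Put

$$\Delta=N_{ab}^2-N_{aa}N_{bb},\qquad m=\frac{N_{bb}(N_{ab}+\sqrt\Delta)+N_{aa}(N_{ab}-\sqrt\Delta)}{N_{bb}^2+(N_{ab}-\sqrt\Delta)^2},\tag{5}$$

$$B=b+ma,\qquad Q=N_a-mN_b,\qquad P=N-aQ.\tag{6}$$

Finally, define the following polynomial in $w$, of degree at most two:

$$\Gamma(w)=m(P_b-wB_b)\{\beta(Q+mw)-w\}-B(Q_b+wm_b)\{\alpha(P-Bw)+w\}.\tag{7}$$

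**Theorem 1 (Known weights).** *Assume (2) and (O1), with $u$ known and $p$ of rank two on $U$.*

*(a) Under (O2), the quantities (5)–(7) are well defined at every $x\in U$, and $\Gamma$ has exactly one root $w$ at which its derivative is negative. Moreover,*

$$\rho_1=p_1\,(P-Bw),\qquad \rho_2=p_2\,(Q+mw),\qquad \rho_3=p_3\,w.\tag{8}$$

*(b) Without (O2), all specifications that satisfy (O1) and have the given $u$ and $p$ share the same $\rho$ on $U$, provided that*

- **(NQ)** *no nonzero polynomial of degree at most two in $(p_1,p_2,p_3)$ vanishes on a nonempty open subset of $U$.*

*In either case the ROC surface and the VUS are identified.*

Formula (8) uses only three derivatives of $p$ at $x$. The verification probabilities may therefore stay far from 0 and 1. The next result shows that the third class is needed, and that (O2) and (NQ) cannot both be dropped.

**Proposition 1.** *Let the thresholds $c(x)$ lie in a compact subset of $\mathcal C$, and let $u$ be known.*

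*(a) Consider (2) with two classes and $u_1<0<u_2$, where $g_2/g_1$ and $h_2/h_1$ have positive derivatives. There is a one-parameter family of such specifications with the same $p$, no two of which have the same $\rho(x)$ at any $x$.*

*(b) With three classes, let $G_k(c)=e^{-l_kc}$ for $c>0$, where $l_1>l_2>l_3>0$. Then (O1) holds, but it does not identify $\rho$.*

### 2.4 Unknown weights

Call $(G,u)$ *regular* if the following statements hold on every open subinterval of $\mathcal C$.

- **(R1)** If smooth functions $t,\kappa$ and constants $r_k>0$ satisfy $\omega_k+tu_kh_k>0$ and $\{\log(\omega_k+tu_kh_k)\}'=\kappa r_kh_k$ for all $k$, then $r_1=r_2=r_3$.
- **(R2)** If smooth functions $\tau,\nu$ and constants $\delta_k$ satisfy $(\tau u_kg_k)'=(\nu+\delta_k)h_k$ for all $k$, then $\delta_1=\delta_2=\delta_3$.

Each system has three equations in two unknown functions. The second is the linearization of the first, and is needed only for estimation.

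**Theorem 2 (Unknown weights).** *Assume (2) and (O1).*

*(a) Let $(G,u)$ be regular and let $p$ have rank two on $U$. Any specification satisfying (O1) with the same $p$ has the same $u$ and $\rho$, provided that (NQ) holds or both curves satisfy (O2).*

*(b) Let $I$ be an open interval with compact closure in $\mathcal C$. Consider polynomials $q$ of degree at most five with sufficiently small coefficients. On $I$, the curve $(G_1,G_2+q,G_3)$ satisfies the same order conditions as $G$. For Lebesgue-almost every such $q$, it is regular on $I$ with the weights $u$.*

*(c) Every logistic curve (3) is regular, for all weights $u_1<0<u_2\le u_3$.*

In part (a), the competing specification need not be regular.

### 2.5 Unrestricted private information

With large support, neither a scalar signal nor the order conditions are needed. In this subsection only, there are $K\ge2$ classes and $S$ takes values in an arbitrary measurable space. It is independent of $X$ given $D$, and its class laws are mutually absolutely continuous. The weights are known, nonzero and of both signs. We have $V=1$ exactly when $\sum_ku_k\Pr(D_k=1\mid X,S)>0$, and we suppose that all $p_k(x)$ are positive.

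Let $\Omega$ be the set of positive multiples of the vectors $p(x)$. For positive vectors, write $\tilde q\succeq q$ if $u_k(\tilde q_k-q_k)\ge0$ for all $k$. We assume the following.

- **(G1)** $\Omega$ is open, and $\tilde q\succeq q\in\Omega$ implies $\tilde q\in\Omega$.
- **(G2)** $\pi(x)=\Pi\{p(x)\}$ for some $C^1$ function $\Pi$ on $\Omega$ that is homogeneous of degree zero.
- **(G3)** For each $q\in\Omega$, $\Pr(V=1\mid X=x)$ is bounded away from zero over the $x$ for which some positive multiple of $p(x)$ is $\succeq q$.

Conditions (G1) and (G3) concern only the observed law. Condition (G2) says that the case mix among the verified determines the operating point.

All three hold in the normal example of Section 2.2 when $\rho(X)$ fills the open simplex. There $h_2/h_1$ and $h_3/h_1$ increase from 0 to 1, so (4) gives $\Omega=\{q>0:u^\top q>0\}$ and a smooth threshold that is nonincreasing along $\succeq$.

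By (G2), the equation $M\{\tau p(x)\}=\tau\Pr(V=0\mid X=x)$, $\tau>0$, defines an observable function $M$ on $\Omega$.

**Theorem 3 (Variational formula).** *Assume the setting of this subsection and (G1)–(G3). For $q^0\in\Omega$, let*

$$\Phi(q^0)=\inf\int_0^\infty\Big[\sum_kq_k(s)\{r_k(s)\log r_k(s)-r_k(s)+1\}+M\{q(s)\}\Big]ds .$$

*The infimum is over continuous $r_k(s)\ge1$, with $\dot q_k=q_kr_k/u_k$ and $q(0)=q^0$. Then $\Phi$ is differentiable and*

$$\log\pi_k(x)=u_k^{-1}\,\partial_k\Phi\{p(x)\}.$$

*In particular, $\rho_k=p_k/\pi_k$ is identified.*

## 3 The proposal

### 3.1 VUS estimator

We return to model (2). Let $\mathcal P_J$ be the polynomials on $\mathbb R^d$ of degree at most $J$ in each variable. Let $\hat p_k$ be the least squares fit of $V_iD_{ki}$ in $\mathcal P_J$.

Write $\eta=(\alpha,\beta)$. For a smooth $\mathbb R^3$-valued function $q$, apply (5)–(7) with $q$ in place of $p$, using the first two coordinates of $x$. Take the root $w$ with negative derivative, and put

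$$\omega^\eta[q]=(P-Bw,\ Q+mw,\ w),\qquad e_\eta[q]=\sum_ku_k(\eta)\,q_k\,\partial_b\log\omega_k^\eta[q].$$

These are smooth functions of $\eta\in(0,\infty)^2$ and of the derivatives of $q$ at $x$ up to order four. Their domain is the open set $\mathcal O$ of such arguments where the construction is defined and $\omega^\eta$ is positive. By (4), $e_{\eta_0}[p]=0$ at the true value $\eta_0$.

If the weights are known, set $\hat\eta=\eta_0$. Otherwise, fix a smooth function $\chi\ge0$, not identically zero, with compact support in the interior of the support of $X$. Let $\hat\eta$ minimize

$$\int\chi(x)\,e_\eta[\hat p](x)^2\,dx.\tag{9}$$

The minimum is over those $\eta$ for which the arguments stay in a fixed compact set $\mathcal K\subset\mathcal O$ on the support of $\chi$. As with a compact parameter space, we assume that the true arguments lie in the interior of $\mathcal K$.

Put $\hat\rho_k=\hat p_k\,\omega_k^{\hat\eta}[\hat p]$. The full imputation form of To Duc et al. (2016, 2019) gives

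$$\hat\mu=\frac{\sum I_{i\ell r}\,\hat\rho_1(X_i)\hat\rho_2(X_\ell)\hat\rho_3(X_r)}{\sum\hat\rho_1(X_i)\hat\rho_2(X_\ell)\hat\rho_3(X_r)},\tag{10}$$

where the sums run over distinct $i,\ell,r$. If any step is undefined, set $\hat\mu=1/6$.

### 3.2 Asymptotic behavior

We assume the following.

- **(C1)** $X$ takes values in a compact rectangle $\mathcal X\subset U$, and (2), (O1) and (O2) hold. The Jacobian determinant of $(a,b)$ in the first two coordinates does not vanish on $\mathcal X$.
- **(C2)** $X$ has a density $f\in C^3(\mathbb R^d)$. On $\mathcal X$, $f(x)\ge C^{-1}\operatorname{dist}(x,\partial\mathcal X)^\iota$ for some $C,\iota>0$. Also, $\int_{\mathcal X}(\partial^jf)^2/f<\infty$ for $|j|\le3$.
- **(C3)** $J=\lfloor n^\varepsilon\rfloor$, with $0<\varepsilon<1/\{8(2d+\iota+3)\}$.

Condition (C2) is of the kind used for average derivatives (Powell et al. 1989). It holds on $[-1,1]^d$ when $f$ is $\prod_j(1-x_j^2)^6$ times a smooth positive function.

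Let $T_{(1)},T_{(2)},T_{(3)}$ be independent draws of $T$ from the three classes, and put

$$\gamma_k(t)=\{\Pr(T_{(1)}<T_{(2)}<T_{(3)}\mid T_{(k)}=t)-\mu\}/\theta_k .$$

**Theorem 4 (Asymptotic normality).** *Assume (C1)–(C3). Suppose that the weights are known, or that $(G,u)$ is regular and $\hat\eta$ is defined by (9). Then $\hat\eta-\eta_0=O_p(n^{-1/2})$ and*

$$\sqrt n(\hat\mu-\mu)\xrightarrow{d}\mathcal N(0,\Lambda),\qquad \Lambda=\mathbb E\big[\gamma(T)^\top\rho(X)+\psi(X)^\top\{VD-p(X)\}\big]^2<\infty,$$

*where $\psi$ is given in (20). The estimator $\hat\Lambda$ in (21) is consistent for $\Lambda$.*

When $\Lambda>0$, the usual Wald interval is therefore asymptotically valid.

## 4 An illustration

Take $u=(-1,1,1)$ and $G_k(c)=k/(k+c)$ for $c>0$, a reparametrization of a curve of the form (3). Consider a point where $\rho$ has rank two and

$$\rho=(48,27,32)/107\approx(0.45,0.25,0.30).$$

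The optimal threshold is $c=1$, so $\pi=(1/2,2/3,3/4)$ and $p=(24,18,24)/107$. A MAR analysis would report the verified case mix, approximately $(0.36,0.27,0.36)$.

At this point, (5) and (6) give

$$(m,B,P,Q)=\Big(\frac43,\ 2,\ \frac{14}3,\ -\frac5{18}\Big),\qquad (m_b,B_b,P_b,Q_b)=\Big(\frac4{15},\ \frac65,\ -\frac{12}5,\ -\frac{22}{45}\Big).$$

Hence $\Gamma(w)=-\frac{184}{45}(w-\frac43)$. The three multipliers in (8) are $2$, $3/2$ and $4/3$, which return the true $\rho$.

## 5 Conclusion

When verification follows the optimal rule (2), and the order and rank conditions hold, three-class data determine the ROC surface locally and nonparametrically. Under the conditions of Section 3, the VUS is estimable at the rate $n^{-1/2}$.

Optimality and a common operating curve are substantive assumptions. They have observable consequences: under (O1) and (O2), we must have $\Delta>0$, $m_a=m\,m_b$, and $e_\eta[p]=0$ for some $\eta$.

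Theorem 4 is a pointwise asymptotic result. We have not established efficiency or studied finite-sample behavior, and an estimator built on high derivatives may need large samples. Estimators that impose (4) directly deserve investigation.

## References

Abaluck J, Agha L, Kabrhel C, Raja A, Venkatesh A (2016) The determinants of productivity in medical testing: intensity and allocation of care. Am Econ Rev 106:3730–3764

Chan DC, Gentzkow M, Yu C (2022) Selection with variation in diagnostic skill: evidence from radiologists. Q J Econ 137:729–783

Chen J, Li Z, Mao X (2023) Learning with selectively labeled data from multiple decision-makers. arXiv:2306.07566

D'Haultfœuille X, Maurel A (2013) Inference on an extended Roy model, with an application to schooling decisions in France. J Econom 174:95–106

Fleming WH, Rishel RW (1975) Deterministic and stochastic optimal control. Springer

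Heckman JJ, Honoré BE (1990) The empirical content of the Roy model. Econometrica 58:1121–1149

Hu D, Yu T, Li P (2024) Receiver operating characteristic curve analysis with non-ignorable missing disease status. arXiv:2411.17402

Liu D, Zhou XH (2010) A model for adjusting for nonignorable verification bias in estimation of the ROC curve and its area with likelihood-based approach. Biometrics 66:1119–1128

Metz CE (1978) Basic principles of ROC analysis. Semin Nucl Med 8:283–298

Nakas CT, Yiannoutsos CT (2004) Ordered multiple-class ROC analysis with continuous measurements. Stat Med 23:3437–3449

Newey WK (1997) Convergence rates and asymptotic normality for series estimators. J Econom 79:147–168

Pauker SG, Kassirer JP (1980) The threshold approach to clinical decision making. N Engl J Med 302:1109–1117

Powell JL, Stock JH, Stoker TM (1989) Semiparametric estimation of index coefficients. Econometrica 57:1403–1430

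Rambachan A (2024) Identifying prediction mistakes in observational data. Q J Econ 139:1665–1711

Rotnitzky A, Faraggi D, Schisterman E (2006) Doubly robust estimation of the area under the receiver-operating characteristic curve in the presence of verification bias. J Am Stat Assoc 101:1276–1288

Scurfield BK (1996) Multiple-event forced-choice tasks in the theory of signal detectability. J Math Psychol 40:253–269

Sengupta D, Deshpande JV (1994) Some results on the relative ageing of two life distributions. J Appl Probab 31:991–1003

To DK, Adimari G, Chiogna M (2019) Improving estimation of the volume under the ROC surface when data are missing not at random. arXiv:1906.08735

To Duc K, Chiogna M, Adimari G (2016) Bias-corrected methods for estimating the receiver operating characteristic surface of continuous diagnostic tests. Electron J Stat 10:3063–3113

To Duc K, Chiogna M, Adimari G (2019) Estimation of the volume under the ROC surface in presence of nonignorable verification bias. Stat Methods Appl 28:695–722. arXiv:1610.08805

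van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press

Yu W, Kim JK, Park T (2018) Estimation of area under the ROC curve under nonignorable verification bias. Stat Sin 28:2149–2166

## Appendix 1

Primes denote derivatives in $c$ unless stated otherwise.

**The observed surface.** Under (O1), the map $\rho\mapsto p=(\rho_kG_k\{c(\rho)\})_k$ is an immersion. Indeed, $dp=0$ gives $d\rho_k=\rho_kh_k\,dc$. Summing over $k$ gives $dc=0$, and hence $d\rho=0$. So $p$ has rank two exactly when $\rho$ does.

In that case, the image under $p$ of a small neighborhood is a smooth surface $\mathcal M$, on which $c$ is a smooth function. Its differential is nonzero, because $\sum_ku_k\rho_kg_k(c)=0$ and the $u_kg_k$ are not all equal. By (4), the level curves of $c$ on $\mathcal M$ are straight segments. Each segment spans the linear plane with normal $(u_kh_k)_k$.

*Proof of Theorem 1(a).* We define $m,B,P,Q$ from the model and then show that they equal (5) and (6). Put

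$$m=\frac{h_2}{\beta h_3},\qquad B=\frac{h_1}{\alpha h_3},\qquad P=\omega_1+B\omega_3,\qquad Q=\omega_2-m\omega_3 .$$

These are functions of $c$, and (4) becomes

$$b+am(c)=B(c),\qquad N=P(c)+aQ(c).\tag{11}$$

By (O2), $B'/B<m'/m<0$. Hence $B'-am'<bm'/m<0$, and the first equation in (11) locally defines $c$ as a smooth function of $(a,b)$, with

$$c_b=1/(B'-am')<0,\qquad c_a=mc_b .$$

Since $\rho\propto(\omega_1,a\omega_2,b\omega_3)$, the map $\rho\mapsto(a,b)$ has a smooth local inverse. This proves the claim about ranks in Section 2.3.

Let $E_1=\alpha\omega_1+\omega_3$ and $E_2=\beta\omega_2-\omega_3$. Both are positive, because $\beta\ge1$ and $\omega_2>\omega_3$. From $\omega_k'=h_k\omega_k$ we get

$$P'-\omega_3B'=h_3BE_1,\qquad Q'+\omega_3m'=h_3mE_2.\tag{12}$$

The operator $L=\partial_a-m\partial_b$ annihilates functions of $c$, and $La=1$. Applying it twice to $N$ in (11) gives

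$$N_a-mN_b=Q,\qquad N_{aa}-2mN_{ab}+m^2N_{bb}=0.\tag{13}$$

Next, $N_b=(P'+aQ')/(B'-am')$. Applying $L$ and using (12),

$$N_{ab}-mN_{bb}=c_b^2(Q'B'+m'P')=c_b^2h_3(mE_2B'+BE_1m')<0 .$$

By (13), the square of the left side is $\Delta$. Thus $\Delta>0$, and

$$mN_{bb}=N_{ab}+\sqrt\Delta,\qquad m(N_{ab}-\sqrt\Delta)=N_{aa}.$$

If $N_{bb}=0$, then $N_{ab}-\sqrt\Delta=-2\sqrt\Delta\ne0$. So the two coefficients of $m$ do not both vanish, and (5) follows. Then (6) follows from (11) and (13).

We have $P-B\omega_3=\omega_1$ and $Q+m\omega_3=\omega_2$. By (12),

$$\Gamma(\omega_3)=c_b(mh_3BE_1E_2-Bh_3mE_2E_1)=0 .$$

Differentiating (7) in $w$, and using $(\log g_k)'=(\log h_k)'-h_k$,

$$\begin{aligned}\frac1{c_b}\frac{d\Gamma}{dw}(\omega_3)&=-mB'E_2+mh_3BE_1(\beta m-1)-Bm'E_1-Bh_3mE_2(1-\alpha B)\\&=-mB\{E_2(B'/B-h_1+h_3)+E_1(m'/m-h_2+h_3)\}\\&=-mB\big[E_2\{\log(g_1/g_3)\}'+E_1\{\log(g_2/g_3)\}'\big].\end{aligned}$$

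This is positive by (O1). Since $c_b<0$, $\Gamma$ has a negative derivative at $\omega_3$. A polynomial of degree at most two has at most one such root. Hence $w=\omega_3$, and (8) is the identity $\rho_k=p_k\omega_k$. ∎

**Lemma 1.** *Let $(\rho,G,u)$ and $(\tilde\rho,\tilde G,\tilde u)$ satisfy (O1) and give the same $p$, of rank two. Suppose that (NQ) holds, or that both curves satisfy (O2). Then $\tilde c$ is locally a smooth function of $c$. Regarding $\tilde\omega_k$ as a function of $c$, there are smooth functions $t,\kappa$ such that*

$$\tilde\omega_k=\omega_k+tu_kh_k,\qquad(\log\tilde\omega_k)'=\kappa r_kh_k,\qquad r_k=u_k/\tilde u_k.\tag{14}$$

*Proof.* Suppose first that both curves satisfy (O2). Formula (5) does not involve the weights, so the two specifications share $m$. It has a nonzero derivative both in $c$ and in $\tilde c$, which gives the first claim.

Under (NQ), suppose that $dc$ and $d\tilde c$ are independent at a point of $\mathcal M$. Then $(c,\tilde c)$ are coordinates on a small rectangle in $\mathcal M$. Choose three level segments of $c$, and three points on each. Polynomials of degree at most two in three variables have ten coefficients, so a nonzero one vanishes at these nine points, and hence on the three segments. Each level segment of $\tilde c$ meets them in three distinct points. The polynomial therefore vanishes on the whole rectangle, contradicting (NQ). So the differentials are proportional everywhere, and the first claim follows.

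The two specifications thus have the same segments. By (4), the vectors $\tilde\omega-\omega$ and $(\tilde u_k(\log\tilde\omega_k)')_k$ are orthogonal to the plane spanned by a segment. Both are therefore multiples of $(u_kh_k)_k$. ∎

Put $s_k=g_k'/g_k$, $v_k=\omega_k/u_k$ and $\tilde v_k=v_k+th_k=\tilde\omega_k/u_k$. Since $h_k'=h_k(s_k+h_k)$, we have $\tilde v_k'=h_k(\tilde v_k+t'+ts_k)$. The differential equations in (14) are therefore equivalent to

$$t'+ts_k=(\kappa r_k-1)\tilde v_k.\tag{15}$$

Similarly, the system in (R2) is equivalent to

$$\tau'+\tau s_k=(\nu+\delta_k)v_k.\tag{16}$$

*Proof of Theorem 1(b).* Apply Lemma 1 with $r_k=1$. By (O1) and the order of the weights,

$$s_1<s_2<s_3,\qquad \tilde v_1<0<\tilde v_3<\tilde v_2 .$$

If $t\neq0$ at some point, the left side of (15) is strictly monotone in $k$ there. The right side is a multiple of $\tilde v_k$ and cannot be. Hence $t=0$, so $\tilde\omega=\omega$ and $\tilde\rho=\rho$. ∎

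*Proof of Proposition 1.* (a) Consider (15) for $k=1,2$, with $r_k=1$. For small $t$ we have $\tilde v_1<0<\tilde v_2$, so the two equations give $t'$ and $\kappa$ as smooth functions of $(c,t)$. One solution is $t\equiv0$, $\kappa\equiv1$. Every small initial value therefore gives a solution that is small, with its first two derivatives, on a fixed neighborhood of a compact interval containing the thresholds. There put

$$\tilde G_k=G_k/(1+tu_kg_k),\qquad \tilde\rho_k(x)=p_k(x)/\tilde G_k\{c(x)\}.$$

The strict order conditions persist. By (14), equations (4) hold for $\tilde G$ at $c(x)$. So $\tilde\rho$ sums to one and $c(x)$ is optimal. Distinct solutions $t$ never meet, which gives distinct values of $\tilde\rho(x)$.

(b) Replace $G_1$ by $(1-\epsilon)G_1$, with $\epsilon>0$ small. The hazards $h_k=l_k$ are unchanged, so the second equation in (4) holds at every threshold. Solve the first equation for a new threshold $\tilde c(x)<c(x)$, and put $\tilde\rho_k=p_k/\tilde G_k(\tilde c)$. This specification satisfies (2) and (O1), has the same $p$, and has $\tilde\rho_3<\rho_3$. ∎

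*Proof of Theorem 2.* (a) Lemma 1 and (R1) give $r_1=r_2=r_3$. Since $u_3=\tilde u_3=1$, the weights agree, and Theorem 1 applies.

(b) The order conditions persist by compactness. Fix $G_1$, $G_3$ and $u$, and suppose that (R1) fails for some second component $G_2$. Rescale $\kappa$ so that $r_3=1$. If $t\equiv0$, then (15) gives $\kappa r_k=1$ for all $k$, which is excluded. So $t$ has no zero on some compact interval $I'$ with rational endpoints.

Since $\tilde v_3-r_1\tilde v_1>0$, equations $k=1,3$ in (15) express $\kappa$ and $t'$ as smooth functions of $(c,t,r_1)$. Since $t\ne0$ and $s_2=G_2''/G_2'$, equation $k=2$ expresses $G_2''$ smoothly in $(c,t,G_2,G_2',r_1,r_2)$. Thus $G_2$ on $I'$ is determined smoothly by five numbers: $r_1$, $r_2$ and the initial values of $t,G_2,G_2'$.

The values of $G_2$ at six fixed points of $I'$ therefore lie in a smooth image of an open subset of $\mathbb R^5$. This is a null subset of $\mathbb R^6$. The same argument applies to (16), with $\delta_3=0$ and $v_3-v_1>0$.

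The map from $q$ to the values of $G_2+q$ at the six points is an affine bijection. Taking a countable union over $I'$ proves the claim.

(c) Regularity does not depend on the parametrization of the curve. We use $z=e^c$, and primes now denote derivatives in $z$. Put $l_k=e^{\lambda_k}$, $z_k=z+l_k$ and $q_k=u_kl_k$. The $q_k$ are distinct and nonzero, and $G_k=l_k/z_k$, $h_k=1/z_k$. The system in (R1) reads

$$z_k\,y_k'/y_k=\kappa r_k,\qquad y_k=z_k+q_kt/z_k.\tag{17}$$

Suppose that it has a solution in which the $r_k$ are not all equal. By (15),

$$\det[\,1,\ \tilde v_k+ts_k,\ r_k\tilde v_k\,]_{k=1,2,3}=0 .$$

This is a polynomial equation in $t$, with coefficients rational in $z$. Its constant term is $v_1v_2v_3\det[u_kG_k,1,r_k]$. That is not the zero function, because the $G_k$ are linearly independent. So on a subinterval $t$ is a branch of an algebraic function.

Continue this branch to $z=\infty$. There (17) still holds and all the functions have Puiseux expansions. Let $e_k$ be the leading exponent of $y_k$. Then (17) gives $e_k=r_k\lim\kappa$.

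If $t$ grows faster than $z^2$, the $e_k$ are equal and positive, so the $r_k$ are equal, a contradiction. Otherwise $t/z^2\to C$, and $e_k=1$ unless $1+Cq_k=0$. Hence exactly one index $j$ has $1+Cq_j=0$. The other two $r_k$ are equal, and $0<e_j<1$.

Substituting $t=Cz_j(z_j-y_j)$ gives, for $k\ne j$,

$$y_k=(1+Cq_k)\,z\Big\{1-\frac{Cq_k}{1+Cq_k}\frac{y_j}z+O(z^{-1})\Big\}.$$

Since $y_j/z$ dominates $z^{-1}$, termwise differentiation gives

$$z_k\frac{y_k'}{y_k}=1+(1-e_j)\frac{Cq_k}{1+Cq_k}\frac{y_j}z\{1+o(1)\}.$$

By (17), this is the same function for both $k\ne j$. The two $q_k$ must then be equal, a contradiction. This proves (R1).

For (R2), equation (16) gives $\tau\det[1,v_k,s_k]=\det[1,v_k,\delta_kv_k]$. The first determinant is nonzero, because $s_k$ is strictly monotone in $k$ and $v_k$ is not monotone. So $\tau$ is rational, and

$$z_k(q_k\tau/z_k^2)'=\nu+\delta_k .$$

If $\tau\sim Cz^e$ with $e>2$ and $C\ne0$, the left side is asymptotic to $(e-2)Cq_kz^{e-2}$. Its differences over $k$ are then unbounded, which is impossible. Otherwise the left side tends to zero, and the $\delta_k$ are equal. ∎

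*Proof of Theorem 3.* We construct the value function and use the standard verification argument of optimal control (Fleming and Rishel 1975). Note that $M(q)=\sum_kq_k\{1/\Pi_k(q)-1\}$.

The set of signals that leads to verification at one covariate value could also be used at any other. By optimality, $\tilde q\mapsto\sum_ku_kq_k\Pi_k(\tilde q)/\Pi_k(q)$ is therefore maximal at $\tilde q=q$. Hence $\sum_ku_kq_k\nabla\log\Pi_k(q)=0$. It follows that

$$\Psi(q)=\sum_ku_kq_k\log\Pi_k(q)\qquad\text{satisfies}\qquad\partial_k\Psi=u_k\log\Pi_k .$$

It remains to show that $\Psi=\Phi$.

Every admissible path stays in $\{q\succeq q^0\}\subset\Omega$. On this set, (G3) bounds $\max_k\Pi_k$ away from zero. Mutual absolute continuity then gives $\min_k\Pi_k\ge\delta$ for some $\delta>0$.

Verifying everyone cannot improve on the optimal rule, so $\sum_ku_kq_k(1/\Pi_k-1)\le0$. Together with $|\log\Pi_k|\le1/\Pi_k-1$, this gives

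$$|\Psi(q)|\le\frac2\delta\sum_{k:\,u_k<0}|u_k|q_k .$$

For $u_k<0$ we have $q_k(s)\le q_k^0e^{-s/|u_k|}$. So $\Psi\{q(s)\}\to0$ along every admissible path.

With $y_k=r_k\Pi_k(q)$, the integrand defining $\Phi$ plus $d\Psi\{q(s)\}/ds$ equals

$$\sum_k\frac{q_k}{\Pi_k}(y_k\log y_k-y_k+1)\ge0 .$$

Integrating gives $\Phi(q^0)\ge\Psi(q^0)$. Equality holds for the feedback $r_k=1/\Pi_k(q)$. This feedback is $C^1$ and takes values in $[1,1/\delta]$, so its path exists for all $s\ge0$. ∎

## Appendix 2

*Proof of Theorem 4.* Step 1 follows the series arguments of Newey (1997). Function norms are taken over $\mathcal X$, and $Z_i=V_iD_i-p(X_i)$.

**Step 1: the regression estimator.** Markov's polynomial inequality gives $\|\nabla q\|_\infty\le CJ^2\|q\|_\infty$ on $\mathcal P_J$. So $|q|\ge\|q\|_\infty/2$ on the part of $\mathcal X$ within a distance of order $J^{-2}$ of a maximizer of $|q|$. By (C2), this set has probability at least $C^{-1}J^{-2(d+\iota)}$. With $\zeta=J^{d+\iota}$, it follows that for each fixed $r$,

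$$\|q\|_{C^r}\le CJ^{2r}\zeta\,\|q\|_{L^2(f)},\qquad q\in\mathcal P_J .$$

Let $\phi$ be the vector of an orthonormal basis of $\mathcal P_J$ in $L^2(f)$, and let $\hat\Sigma$ be its empirical Gram matrix. Then $|\phi(x)|\le C\zeta$. Second moments give

$$\|\hat\Sigma-\mathrm{Id}\|=O_p(\zeta^2n^{-1/2}),\qquad \Big|n^{-1}\sum_i\phi(X_i)Z_{ki}\Big|=O_p(\zeta n^{-1/2}).$$

Since $p$ is smooth, its truncated Chebyshev expansion approximates it in $C^{d+3}$ faster than any power of $J$, and hence of $n$. The approximation error is therefore negligible below. By (C3),

$$\|\hat p-p\|_{C^{d+3}}=O_p(J^{2(d+3)}\zeta^2n^{-1/2})=o_p(n^{-1/4}).\tag{18}$$

Let $\psi\in L^2(f)^3$ be fixed, with projection $\psi_J$ on $\mathcal P_J^3$. Replacing $\hat\Sigma$ by the identity changes $\int\psi^\top(\hat p-p)f$ by $O_p(\zeta^3/n)=o_p(n^{-1/2})$. What remains is $n^{-1}\sum_i\psi_J(X_i)^\top Z_i$. Since $\psi_J\to\psi$ in $L^2(f)$ and $\mathbb E(Z_i\mid X_i)=0$,

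$$\int\psi^\top(\hat p-p)f=\frac1n\sum_i\psi(X_i)^\top Z_i+o_p(n^{-1/2}).\tag{19}$$

**Step 2: the weights.** This step is needed only when $u$ is unknown. At the true $p$, the coefficients of $\Gamma$ are $c_b$ times functions of $c$, for every $\eta$. So, wherever it is defined, the selected root $w$ is a function of $c$. With $t=(w-\omega_3)/h_3$, we have $\omega_k^\eta[p]=\omega_k+tu_kh_k$, where $u=u(\eta_0)$.

Suppose that $e_\eta[p]=0$ on an open set. Then $(u_k(\eta)(\log\omega^\eta_k)')_k$ is orthogonal to the plane spanned by each segment, so it is a multiple of $(u_kh_k)_k$. By (R1), $\eta=\eta_0$.

Now suppose that the derivative of $e_\eta[p]$ at $\eta_0$ in some direction vanishes on an open set. Let $\dot u$ and $\tau$ be the corresponding derivatives of $u(\eta)$ and $t$. The same reasoning gives a function $\nu$ with

$$\dot u_kh_k+u_k(\tau u_kg_k)'=\nu u_kh_k .$$

By (R2), $\dot u_k/u_k$ is the same for all $k$. Since $\dot u_3=0$, the direction is zero. Thus $W=\int\chi\,\dot e\,\dot e^\top dx$ is nonsingular, where $\dot e=\partial_\eta e_\eta[p]|_{\eta_0}$.

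By (18), $\eta_0$ is feasible in (9) with probability tending to one, and its criterion tends to zero. By compactness of $\mathcal K$, any limit point $\eta$ of minimizers, as $\hat p\to p$ in $C^4$, has $\int\chi\,e_\eta[p]^2=0$. Hence $\hat\eta\xrightarrow{p}\eta_0$.

So with probability tending to one, $\hat\eta$ solves the first-order condition of (9). At $(\eta_0,p)$, the derivative of this condition in $\eta$ is $2W$. The implicit function theorem gives $\hat\eta=H(\hat p)$, where $H$ is smooth near $p$ in $C^4$ and

$$\mathrm DH(p)[q]=-W^{-1}\int\chi\,\dot e\ \mathrm De_{\eta_0}(p)[q]\,dx .$$

Here $\mathrm D$ denotes the Fréchet derivative. The operator $\mathrm De_{\eta_0}(p)$ is a linear differential operator with smooth coefficients. The density $f$ is bounded below on the support of $\chi$. Integration by parts therefore gives $\mathrm DH(p)[q]=\int\psi_0\,q\,f$, for a bounded matrix function $\psi_0$. By (18) and (19), $\hat\eta-\eta_0=O_p(n^{-1/2})$.

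For known weights, take $H\equiv\eta_0$ and $\psi_0=0$.

**Step 3: the disease probabilities.** With probability tending to one, $\hat\rho=\mathcal R(\hat p)$, where $\mathcal R_k(q)=q_k\,\omega_k^{H(q)}[q]$. By Theorem 1(a) and compactness of $\mathcal X$, the map $\mathcal R:C^4\to C^0$ is smooth near $p$. It satisfies $\mathcal R(p)=\rho$ and

$$\mathrm D\mathcal R(p)[q]=\sum_{|j|\le3}A_j(x)\,\partial^jq+A_*(x)\int\psi_0\,q\,f,$$

with smooth matrix functions $A_j$ and $A_*$. Put $\xi=\hat\rho-\rho$. Since $\omega^\eta$ involves only three derivatives, (18) gives $\|\xi\|_{C^d}=o_p(n^{-1/4})$.

By (C2), $\gamma$ is $C^3$, and $f$ and its derivatives up to order three vanish on $\partial\mathcal X$. Integration by parts gives $\int\gamma^\top\mathrm D\mathcal R(p)[q]\,f=\int\psi^\top q\,f$, with

$$\psi=\frac1f\sum_{|j|\le3}(-1)^{|j|}\partial^j\big(fA_j^\top\gamma\big)+\psi_0^\top\int A_*^\top\gamma f.\tag{20}$$

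This function is in $L^2(f)$, again by (C2). The Taylor remainder of $\mathcal R$ is $O(\|\hat p-p\|_{C^4}^2)=o_p(n^{-1/2})$. So (19) yields

$$\int\gamma^\top\xi f=\frac1n\sum_i\psi(X_i)^\top Z_i+o_p(n^{-1/2}).$$

**Step 4: the VUS.** Write $\hat\mu-\mu$ as a ratio of averages over triples. The denominator tends to $\theta_1\theta_2\theta_3$. The numerator has kernel $\hat\rho_1\hat\rho_2\hat\rho_3(I_{i\ell r}-\mu)$. Expand it using $\hat\rho=\rho+\xi$.

- Terms with two or three factors $\xi$ are $o_p(n^{-1/2})$.
- The term with no such factor is a centered U-statistic with a bounded kernel. It equals $\theta_1\theta_2\theta_3\,n^{-1}\sum_i\gamma(T_i)^\top\rho(X_i)+o_p(n^{-1/2})$ (van der Vaart 1998, Theorem 12.3).
- In a term with one factor $\xi_k(X_i)$, average over the other two indices. Up to $O(n^{-1})$, this average is bilinear in the weighted empirical distribution functions $n^{-1}\sum_\ell\rho_{k'}(X_\ell)\mathrm I(T_\ell\le t)$. These converge uniformly at the rate $n^{-1/2}$. By integration by parts, the average is $\theta_1\theta_2\theta_3\gamma_k(T_i)+O_p(n^{-1/2})$, uniformly in $i$.

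Balls of $C^d(\mathcal X)$ are Donsker classes, also after multiplication by the bounded function $\gamma$, and $\|\xi\|_{C^d}\xrightarrow{p}0$. Hence $n^{-1}\sum_i\gamma(T_i)^\top\xi(X_i)=\int\gamma^\top\xi f+o_p(n^{-1/2})$ (van der Vaart 1998, Example 19.9 and Lemma 19.24). Combining this with Step 3,

$$\hat\mu-\mu=\frac1n\sum_i\{\gamma(T_i)^\top\rho(X_i)+\psi(X_i)^\top Z_i\}+o_p(n^{-1/2}).$$

The summands have mean zero and variance $\Lambda$, so the central limit theorem applies.

**Step 5: variance estimation.** Define $\hat\gamma$ like $\gamma$, using $\hat\mu$ and the empirical class laws and prevalences with weights $\hat\rho_k(X_i)$. Let $\hat\psi\in\mathcal P_J^3$ solve

$$\frac1n\sum_i\hat\psi(X_i)^\top q(X_i)=\frac1n\sum_i\hat\gamma(T_i)^\top\mathrm D\mathcal R(\hat p)[q](X_i)\qquad\text{for all }q\in\mathcal P_J^3 .$$

Put

$$\hat\Lambda=\frac1n\sum_i\big[\hat\gamma(T_i)^\top\hat\rho(X_i)+\hat\psi(X_i)^\top\{V_iD_i-\hat p(X_i)\}\big]^2.\tag{21}$$

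If $\|q\|_{L^2(f)}=1$, Step 1 gives $\|q\|_{C^4}\le CJ^8\zeta=o(n^{1/4})$. Both $\|\hat\gamma-\gamma\|_\infty$ and $\|\hat p-p\|_{C^4}$ are $o_p(n^{-1/4})$. So replacing $(\hat\gamma,\hat p)$ by $(\gamma,p)$ changes the right side of the equation for $\hat\psi$ by $o_p(1)$, uniformly in such $q$.

The result is an average of independent, identically distributed linear functionals of $q$, each of norm $o(n^{1/4})$. It therefore differs from its mean, $\int\psi^\top q\,f$, by $o_p(1)$ uniformly.

Since $\|\hat\Sigma-\mathrm{Id}\|=o_p(1)$, the coefficient vectors of $\hat\psi$ and $\psi_J$ differ by $o_p(1)$. Hence $n^{-1}\sum_i|\hat\psi(X_i)-\psi(X_i)|^2\xrightarrow{p}0$. The law of large numbers then gives $\hat\Lambda\xrightarrow{p}\Lambda$. ∎
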